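# When is a partial area less noisy than the total area? A selection inequality for dependent ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which comparisons between diagnostic markers become less noisy when the total area under the ROC curve is replaced by a partial area, however the markers depend on each other. For markers with a common ROC curve, we show that trimming reduces every pairwise difference, the range and the centred maximum of the estimated areas in increasing convex order, at every sample size. Tukey's all-pairs family is the only two-sided contrast family whose maximum has this property. For any contrast with three or more nonzero entries, trimming can inflate the asymptotic variance by an arbitrarily large factor, even with normal data. The positive results follow from a general inequality: among arbitrarily dependent, identically distributed markers measured on independent subjects, the marker with the best monotone score has stochastically larger data than a marker fixed in advance. This inequality contains both Harris's correlation inequality and Alon's theorem on weak saturation.

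## 1. Introduction

Candidate biomarkers are usually compared by measuring all of them on the same patients. Their empirical receiver operating characteristic (ROC) curves are then dependent, often strongly and in an unknown way. The investigator summarizes each curve by an area, examines contrasts between these areas, and often takes the apparent winner forward to a larger trial. Sampling noise affects both steps. It blurs the contrasts, and it flatters the winner.

The customary summary is the total area under the curve (AUC). Yang et al. [18] proposed a partial AUC that keeps only the window in which the false positive rate is at most $p$ and the true positive rate is at least $q$. Wechsung and Konietschke [17] derived the joint limit distribution of its nonparametric estimator and constructed multiple contrast tests. They also conjectured that inference on partial areas is more efficient than inference on total areas. For a single marker they showed that the asymptotic variance is smaller, which agrees with the classical effect of truncation on a variance [5]. For two markers they argued heuristically that the advantage persists under weak dependence, but that it might be lost when the discarded part of one curve is informative about the retained part of the other. Variance and power comparisons for windows defined by the false positive rate alone were made by Ma et al. [11, 12]. We know of no distribution-free comparison for dependent markers at finite sample sizes.

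This suggests a question that does not seem to have been posed: *for which comparisons is trimming safe under every dependence structure?* It is closely tied to a second question. Suppose that a marker wins because of its performance inside the window. Must its curve then also look too good outside the window? The optimism of a selected estimate is well documented, for classifiers [4] and in general [2, 6, 14, 16]. As far as we know, however, the existing theory either concerns the score that was maximized or assumes a normal model.

We answer both questions. The second has an affirmative answer for any number of markers and any dependence between them. It yields exact comparisons between partial and total areas for markers with a common ROC curve, and a converse shows that these comparisons hold for no other two-sided contrast family. The main proof uses the linear algebra method developed for weak saturation of hypergraphs by Alon [1] and Balogh et al. [3]. Saturation bounds involving several patterns were obtained by Moshkovitz and Shapira [13] and Terekhov [15]. We claim no novelty for that method, or for the properties of greedy bases [7] that we combine with it. Our contribution is the probabilistic inequality and the resulting classification.

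Section 2 introduces the model. Section 3 states the results, and Section 4 gives two explicit examples. In Section 5 we relate the results to classical inequalities and discuss their practical meaning. All proofs are in the Appendix.

## 2. The statistical model: estimators and contrasts

We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$, applied coordinatewise to vectors. The canonical basis of $\mathbb R^\kappa$ is $e_1,\dots,e_\kappa$. A function of several variables is *increasing* if it is nondecreasing in each of them.

**Definition 1.** We observe independent random vectors $\xi_1,\dots,\xi_\alpha\sim P^{(0)}$ (non-diseased subjects) and $\eta_1,\dots,\eta_\beta\sim P^{(1)}$ (diseased subjects) in $\mathbb R^\kappa$. The $i$th coordinates $\xi_r(i)$ and $\eta_s(i)$ have continuous distribution functions $F_i$ and $G_i$. The markers have a *common ROC curve* if the set $\{(1-F_i(t),1-G_i(t)):t\in[-\infty,\infty]\}$ does not depend on $i$.

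Nothing is assumed about the dependence between the coordinates. Markers with a common ROC curve may be measured on different scales.

**Definition 2.** For a *window* $(p,q)\in[0,1]^2$, the partial AUC estimator of marker $i$ is the trimmed Mann–Whitney statistic

$$
\hat\theta_{p,q}(i)=\frac1{\alpha\beta}\sum_{r=\lceil\alpha(1-p)\rceil+1}^{\alpha}\ \sum_{s=1}^{\lceil\beta(1-q)\rceil}\mathbf 1\{\xi_{(r)}(i)<\eta_{(s)}(i)\},\tag{1}
$$

where the order statistics are formed separately for each marker. The window $(1,0)$ gives the total AUC. A window is *regular* if $p,q\in(0,1)$ and, for every $i$, the quantiles $a_i=F_i^{-1}(1-p)$ and $b_i=G_i^{-1}(1-q)$ satisfy $a_i<b_i$, and $F_i,G_i$ have continuous positive derivatives near $a_i$ and $b_i$.

The estimated parameter is $\theta_{p,q}(i)=\Pr\{a_i<\xi_1(i)<\eta_1(i)\le b_i\}$. Our asymptotic statements use the following result [17, Theorem 2]. If the window is regular and $\alpha,\beta\to\infty$ with $\alpha/(\alpha+\beta)\to\lambda\in(0,1)$, then $(\alpha+\beta)^{1/2}(\hat\theta_{p,q}-\theta_{p,q})$ converges weakly to $\mathcal N(0,\Sigma_{p,q})$. By Fubini's theorem, the covariance given there can be written as

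$$
c^\top\Sigma_{p,q}c=\frac1\lambda\operatorname{var}\sum_i c_iG_i\big(\tau_i(\xi_1(i))\big)+\frac1{1-\lambda}\operatorname{var}\sum_i c_iF_i\big(\tau_i(\eta_1(i))\big),\tag{2}
$$

where $\tau_i(x)=(x\vee a_i)\wedge b_i$. The same holds for the total AUC, with $\tau_i(x)=x$.

**Definition 3.** A *contrast* is a nonzero vector $c\in\mathbb R^\kappa$ with $\sum_ic_i=0$. It is *pairwise* if it is a multiple of some $e_i-e_j$. A *contrast matrix* has contrasts as its columns. For bounded random variables, $Y\le_{\rm icx}Y'$ means that $\mathrm Eh(Y)\le\mathrm Eh(Y')$ for every nondecreasing convex $h$. Equivalently, $\mathrm E(Y-t)_+\le\mathrm E(Y'-t)_+$ for every real $t$.

If the means are equal, this order compares the expectations of all convex functions. For nonnegative variables it compares all moments of order at least one.

## 3. Theoretical main results

The first theorem does not involve ROC curves. In it, $Z_r$ holds the $\kappa$ measurements on subject $r$, and $X_i$ holds the $N$ measurements of marker $i$.

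**Theorem 1 (selection inequality).** *Let $Z_1,\dots,Z_N$ be independent random vectors in $\mathbb R^\kappa$ such that, for each $r$, the coordinates of $Z_r$ are identically distributed. Put $X_i=(Z_1(i),\dots,Z_N(i))$. Let $f_1,\dots,f_\kappa$ and $g$ be bounded increasing Borel functions on a product of intervals that carries the $X_i$. Rank the markers by their scores $S_i=f_i(X_i)$, with ties resolved in favour of the smaller index. Given nonempty $\mathcal I,\mathcal J\subset[\kappa]$, let $I$ be the best marker in $\mathcal I$ and $J$ the worst marker in $\mathcal J$. Then, for every real $t$ and every $k\in[\kappa]$:*

*(a)* $\mathrm E\big[(g(X_I)-g(X_J))\,\mathbf 1\{S_I-S_J>t\}\big]\ge0$;

*(b)* $\mathrm E\big[(g(X_I)-\mathrm Eg(X_1))\,\mathbf 1\{S_I>t\}\big]\ge0$;

*(c)* $\mathrm E\sum_{i\in\mathcal T}g(X_i)\ge k\,\mathrm Eg(X_1)$, *where $\mathcal T$ is the set of the $k$ best markers.*

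In particular, $X_I$ is stochastically larger than $X_1$ as a random vector. The function $g$ need not be related to the scores, and the markers need not be exchangeable or positively dependent.

In the diagnostic model, we call a score *monotone* if it is a bounded increasing Borel function of $(-\xi_1(i),\dots,-\xi_\alpha(i),\eta_1(i),\dots,\eta_\beta(i))$. Examples are (1), the empirical Youden index and the empirical sensitivity at a given specificity.

**Corollary 1.** *Let each marker have a monotone score, and let $I$ be the best marker.*

*(a) Whatever the ROC curves, the data can be coupled with variables $U_1,\dots,U_\alpha,U_1',\dots,U_\beta'$, mutually independent and uniform on $(0,1)$, such that almost surely $F_I(\xi_r(I))\le U_r$ and $G_I(\eta_s(I))\ge U'_s$ for all $r,s$.*

*(b) Under a common ROC curve, the data can be coupled with a sample distributed as that of marker 1, such that the empirical ROC curve of marker $I$ lies nowhere below the empirical ROC curve of that sample.*

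The next theorem compares nested windows. The choice $(p',q')=(1,0)$ compares a partial area with the total area.

**Theorem 2.** *Suppose that the markers have a common ROC curve. Let $p\le p'$ and $q\ge q'$, and put*

$$T=\hat\theta_{p,q}-\mathrm E\hat\theta_{p,q},\qquad T'=\hat\theta_{p',q'}-\mathrm E\hat\theta_{p',q'}.$$

*For all sample sizes and all nonempty $\mathcal I,\mathcal J\subset[\kappa]$:*

*(a)* $\displaystyle\max_{i\in\mathcal I}T(i)-\min_{j\in\mathcal J}T(j)\ \le_{\rm icx}\ \max_{i\in\mathcal I}T'(i)-\min_{j\in\mathcal J}T'(j)$;

*(b)* $\displaystyle\max_{i\in\mathcal I}T(i)\le_{\rm icx}\max_{i\in\mathcal I}T'(i)$;

*(c) for every $k$, the sum of the $k$ largest coordinates has no larger expectation for $T$ than for $T'$;*

*(d) for $c=e_i$ and for $c=e_i-e_j$,*

$$\operatorname{var}\langle c,T'\rangle\ge\operatorname{var}\langle c,T\rangle+\operatorname{var}\langle c,T'-T\rangle .$$

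The centring cancels in (a). That part covers single differences, one-sided many-to-one comparisons and, with $\mathcal I=\mathcal J$, Tukey's all-pairs comparisons. For $\kappa=1$ the hypothesis is vacuous, so the centred partial AUC of any single marker is smaller in convex order than its centred total AUC.

We now turn to the converse. Fix continuous distribution functions $F,G$ and a window that is regular for them. Let $\mathcal M(F,G)$ be the set of all pairs $(P^{(0)},P^{(1)})$ with $F_i=F$ and $G_i=G$ for every $i$. Only the dependence structure varies within this set.

**Theorem 3.** *Let $d$ be a contrast.*

*(a) If $d$ is pairwise, then $d^\top\Sigma_{p,q}d\le d^\top\Sigma_{1,0}d$ throughout $\mathcal M(F,G)$. For some member of $\mathcal M(F,G)$ the two sides are equal and positive.*

*(b) If $d$ is not pairwise, then for every $L<\infty$ some member of $\mathcal M(F,G)$ satisfies*

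$$d^\top\Sigma_{p,q}d>L\,d^\top\Sigma_{1,0}d.$$

*If $F$ and $G$ are normal, then $P^{(0)}$ and $P^{(1)}$ can be chosen nonsingular normal with positive correlations.*

For a family of contrasts, it is not enough that each member is pairwise.

**Theorem 4.** *For a contrast matrix $C$, the following are equivalent.*

*(i) $\|C^\top\hat\theta_{p,q}\|_\infty\le_{\rm icx}\|C^\top\hat\theta_{1,0}\|_\infty$ for every member of $\mathcal M(F,G)$ and all sample sizes.*

*(ii) There are $\gamma>0$ and $\mathcal I\subset[\kappa]$ such that $\|C^\top x\|_\infty=\gamma\,(\max_{i\in\mathcal I}x_i-\min_{i\in\mathcal I}x_i)$ for all $x\in\mathbb R^\kappa$.*

Condition (ii) says that, up to scaling and redundant columns, $C$ is Tukey's matrix for a subset of the markers. It involves neither the ROC curve nor the window.

## 4. Examples

### 4.1 An interaction contrast

Consider a $2\times2$ design with the interaction contrast $d=(1,-1,-1,1)^\top$. Let $\xi_1$ and $\eta_1$ both be distributed as $(U,U',1-U',1-U)$, where $U,U'$ are independent and uniform on $(0,1)$. Take $\lambda=1/2$. Formula (2) gives $d^\top\Sigma_{1,0}d=0$.

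For the window $(0.8,0.6)$, one of those used in the simulations of [17], the maps $\tau_i=\tau$ clip to $[0.2,0.4]$. Hence

$$d^\top\Sigma_{0.8,0.6}\,d=8\operatorname{var}\big(\tau(U)+\tau(1-U)\big)=\frac{104}{1875}>0.$$

The first-order errors of the four total areas cancel exactly, and trimming destroys the cancellation. Theorem 3(b) shows that negative dependence is not essential to this effect.

### 4.2 Equal areas do not replace a common curve

Let $\kappa=2$, $0<q<p<1$, $a=1-p$ and $b=1-q$. Choose a smooth function $\psi$ supported in $[-1,1]$ with $|\psi'|\le1/2$, $\psi(0)\ne0$ and $\int_{-1}^0\psi=\int_0^1\psi=0$. For $0<\varepsilon<\min(a,b-a)$ and $x\in[0,1]$, set

$$F_1(x)=F_2(x)=G_1(x)=x,\qquad G_2(x)=x+\varepsilon\,\psi\big((x-a)/\varepsilon\big).$$

The two markers have equal total areas and equal partial areas. Couple them by $\xi_1(1)=\xi_1(2)$ and $\eta_1(1)=G_2(\eta_1(2))$, and let $d=e_1-e_2$.

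Without clipping, both sums in (2) are $O(\varepsilon)$ and vanish outside an event of probability $O(\varepsilon)$. Thus $d^\top\Sigma_{1,0}d=O(\varepsilon^3)$. With clipping, the first sum equals $-\varepsilon\psi(0)$ when $\xi_1(1)\le a$, and it equals $0$ when $\xi_1(1)\ge b$. Thus $d^\top\Sigma_{p,q}d\ge a(1-b)\psi(0)^2\varepsilon^2$. The variance ratio is unbounded as $\varepsilon\to0$, so the hypothesis of Theorem 2 cannot be weakened to equality of the areas.

## 5. Discussion

### 5.1 Relation to classical inequalities

For $\kappa=1$, Theorem 1(b) is Harris's inequality [9]: increasing functions of independent variables are nonnegatively correlated.

For large $\kappa$ the theorem contains Alon's weak saturation theorem [1], in the formulation of [3]. Let $\omega^1,\dots,\omega^\kappa\in[K]^N$. Suppose that each $\omega^i$ lies in a product set $D^i\subset[K]^N$, with factors of sizes $t_1,\dots,t_N$, that contains no $\omega^j$ with $j>i$. Alon's theorem states that

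$$\kappa\le\prod_{r}(K+1-t_r).$$

To deduce it, let $\omega$ be uniform on $[K]^N$ and put $x^*=(K+1-t_r)_{r}$. Obtain $X_i$ by relabelling the values of each coordinate of $\omega$ so that $X_i(\omega^i)=x^*$ and $D^i=\{X_i\ge x^*\}$. With $f_i(x)=\mathbf 1\{x\ge x^*\}$, marker $j$ is the best at $\omega^j$. Hence $X_I=x^*$ at each of these $\kappa$ points. The inequality $\Pr\{X_I\le x^*\}\le\Pr\{X_1\le x^*\}$ now gives Alon's bound. This explains why our proof uses linear algebra.

Theorem 2 is a finite-sample counterpart, for rank statistics, of the Sudakov–Fernique comparison [8]. In the Gaussian limit, the statement about the range follows from that comparison and Theorem 3(a). Theorem 2 shows that it holds before the limit is taken, with no error term and no restriction on $\kappa$.

### 5.2 Efficiency

Under a common ROC curve, the flow of information between curves anticipated in [17] can never make trimming harmful to the variance of a pairwise comparison. It can do so for every other contrast. It can also harm a family of pairwise comparisons. For two-sided many-to-one comparisons of three or more markers, no individual variance increases, yet the expected largest absolute contrast can increase. We verify this at the end of the Appendix.

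These results concern the noise of unstudentized contrasts. They do not order the power functions of the studentized tests in [17], which also depend on the correlations between contrasts and on how much of the true difference lies inside the window.

### 5.3 Conclusion

For markers with a common ROC curve, narrowing the window never adds noise to an all-pairs comparison. Nor does it increase the expected optimism of the winner's estimated area, on the unnormalized scale of (1). No such guarantee exists for interactions or for comparisons with an average, so in factorial designs the two variances should be estimated and compared. Finally, Corollary 1 shows that the optimism of a selected marker cannot be reversed by reporting a different part of its curve from the same data.

## References

1. N. Alon, An extremal problem for sets with applications to graph theory, *J. Combin. Theory Ser. A* 40 (1985) 82–89.
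2. I. Andrews, T. Kitagawa, A. McCloskey, Inference on winners, *Q. J. Econ.* 139 (2024) 305–358.
3. J. Balogh, B. Bollobás, R. Morris, O. Riordan, Linear algebra and bootstrap percolation, *J. Combin. Theory Ser. A* 119 (2012) 1328–1335.
4. A.-L. Boulesteix, C. Strobl, Optimal classifier selection and negative bias in error rate estimation: an empirical study on high-dimensional prediction, *BMC Med. Res. Methodol.* 9 (2009) 85.
5. Y. S. Chow, W. J. Studden, Monotonicity of the variance under truncation and variations of Jensen's inequality, *Ann. Math. Statist.* 40 (1969) 1106–1108.
6. V. H. de la Peña, F. Lin, V. K. de la Peña, A selection premium decomposition for the expected maximum of random walks, arXiv:2602.19481 (2026).
7. J. Edmonds, Matroids and the greedy algorithm, *Math. Program.* 1 (1971) 127–136.
8. X. Fernique, Régularité des trajectoires des fonctions aléatoires gaussiennes, *Lecture Notes in Math.* 480, Springer, 1975, 1–96.
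9. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960) 13–20.
10. T. Kamae, U. Krengel, G. L. O'Brien, Stochastic inequalities on partially ordered spaces, *Ann. Probab.* 5 (1977) 899–912.
11. H. Ma, A. I. Bandos, H. E. Rockette, D. Gur, On use of partial area under the ROC curve for evaluation of diagnostic performance, *Stat. Med.* 32 (2013) 3449–3458.
12. H. Ma, A. I. Bandos, D. Gur, On the use of partial area under the ROC curve for comparison of two diagnostic tests, *Biom. J.* 57 (2015) 304–320.
13. G. Moshkovitz, A. Shapira, Exact bounds for some hypergraph saturation problems, arXiv:1209.3598 (2012).
14. J. E. Smith, R. L. Winkler, The optimizer's curse: skepticism and postdecision surprise in decision analysis, *Manage. Sci.* 52 (2006) 311–322.
15. N. Terekhov, Weak saturation of tensor product of cliques, arXiv:2604.07109 (2026).
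16. I. Viakhirev, K. Borodin, G. Mkrtchian, Sharp bounds on the winner's bias under independent and nonnegatively correlated noise, arXiv:2610.31948 (2026).
17. M. Wechsung, F. Konietschke, Simultaneous inference for partial areas under receiver operating curves—with a view towards efficiency, arXiv:2104.09401 (2021).
18. H. Yang, K. Lu, X. Lyu, F. Hu, Two-way partial AUC and its properties, *Stat. Methods Med. Res.* 28 (2019) 184–195.

## Appendix A. Proofs

### A.1 The selection inequality

We first work in a *grid model*. The sample space is $\Omega=[K]^N$ with the uniform distribution, and

$$X_i(\omega)=\big(\pi_{i1}(\omega_1),\dots,\pi_{iN}(\omega_N)\big)$$

for permutations $\pi_{ir}$ of $[K]$. The $f_i$ are strictly increasing in each coordinate.

Fix a nonempty upper set $A\subset[K]^N$, so that $y\in A$ and $x\ge y$ imply $x\in A$. Define

$$w(\omega)=\Big(\prod_{r=1}^N\omega_r^{K-y_r}\Big)_{y\in A}\in\mathbb R^A .$$

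Given any $u:\Omega\to\mathbb R$, list the points of $\Omega$ by decreasing value of $u$, resolving ties lexicographically. Let $B(u)$ be the set of those $\omega$ for which $w(\omega)$ is not in the span of the vectors of the preceding points.

**Lemma 1.** *In the grid model, the following hold for all $u,v:\Omega\to\mathbb R$.*

*(i) The vectors $w(\omega)$ span $\mathbb R^A$. Moreover $|B(u)|=|A|$, and $B(u+t)=B(u)$ for constant $t$.*

*(ii) If $X_i(\omega)\notin A$, then $w(\omega)\in\operatorname{span}\{w(\omega'):S_i(\omega')>S_i(\omega)\}$. Consequently $B(S_i)=\{X_i\in A\}$.*

*(iii) If $u\le v$ everywhere, $u(\omega)=v(\omega)$ and $\omega\in B(v)$, then $\omega\in B(u)$.*

*(iv) $|B(u)\cap\{u>v\}|\ge|B(v)\cap\{u>v\}|$.*

*Proof.* (i) The matrix $(\prod_r\omega_r^{K-y_r})_{y,\omega\in[K]^N}$ is a tensor power of a Vandermonde matrix. Its rows indexed by $A$ are therefore independent, and the $w(\omega)$ span $\mathbb R^A$. The set $B(u)$ indexes a basis, and it depends only on the order induced by $u$.

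(ii) Let $x=X_i(\omega)\notin A$. Put $D_r=\{z\in[K]:\pi_{ir}(z)\ge x_r\}$, a set with $K-x_r+1$ elements. For $z\in D_r$ let $\ell_r(z)=\prod_{z'\in D_r\setminus\{z\}}(z-z')^{-1}\neq0$. Comparing leading coefficients in Lagrange's interpolation formula gives

$$\sum_{z\in D_r}\ell_r(z)z^m=0\qquad(0\le m<K-x_r).$$

Each $y\in A$ has $y_r>x_r$ for some $r$, since otherwise $x\in A$. Hence every coordinate of

$$\sum_{\omega'\in D_1\times\dots\times D_N}\Big(\prod_r\ell_r(\omega_r')\Big)w(\omega')$$

is a product of $N$ sums, one of which vanishes. In this linear relation $w(\omega)$ has a nonzero coefficient. Every other $\omega'$ in it satisfies $X_i(\omega')\ge x$ and $X_i(\omega')\ne x$, so $S_i(\omega')>S_i(\omega)$. This proves the first claim and the inclusion $B(S_i)\subset\{X_i\in A\}$. Both sets have $|A|$ elements, so they are equal.

(iii) A point that precedes $\omega$ in the list for $u$ also precedes it in the list for $v$.

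(iv) By (iii),

$$B(u\vee v)\subset\big(B(u)\cap\{u>v\}\big)\cup\big(B(v)\cap\{u\le v\}\big).$$

Since $|B(u\vee v)|=|B(v)|$, the claim follows. ∎

**Proof of Theorem 1.** Part (b) follows from (a). Add a marker $\kappa+1$ that is independent of the others and distributed as $X_1$, and take $f_{\kappa+1}=0$ and $\mathcal J=\{\kappa+1\}$. We prove (a) and (c) in three steps.

*Step 1: the grid model.* An increasing function on $[K]^N$ is a constant plus a nonnegative combination of indicators of nonempty upper sets. We may therefore take $g=\mathbf 1_A$.

For (a), put $u=\max_{i\in\mathcal I}S_i$ and $v=t+\min_{j\in\mathcal J}S_j$. Suppose that $\omega\in B(u)$, and let $i=I(\omega)$. Then $S_i\le u$, with equality at $\omega$. Lemma 1(iii) and (ii) give $X_i(\omega)\in A$. Thus $B(u)\subset\{X_I\in A\}$.

Next let $j=J(\omega)$, and suppose that $X_j(\omega)\in A$. Then $\omega\in B(S_j+t)$, and $v\le S_j+t$ with equality at $\omega$. Thus $\{X_J\in A\}\subset B(v)$. Lemma 1(iv) now yields

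$$\Pr\{X_I\in A,\ u>v\}\ge\Pr\{X_J\in A,\ u>v\},$$

which is (a).

For (c), let $m_i=(1,i,\dots,i^{k-1})\in\mathbb R^k$. Any $k$ of these vectors form a basis. The vectors $m_i\otimes w(\omega)$ span a space of dimension $k|A|$. List the pairs $(i,\omega)$ by decreasing $S_i(\omega)$, then by increasing $i$, and then lexicographically in $\omega$.

If $i\notin\mathcal T(\omega)$, then $m_i\otimes w(\omega)$ is spanned by the vectors of the earlier pairs $(j,\omega)$ with $j\in\mathcal T(\omega)$. If $X_i(\omega)\notin A$, then by Lemma 1(ii) it is spanned by the vectors of earlier pairs $(i,\omega')$. By induction along the list, the pairs with $i\in\mathcal T(\omega)$ and $X_i(\omega)\in A$ give a spanning set. There are therefore at least $k|A|$ of them. Division by $K^N$ gives (c).

*Step 2: finitely many values.* Suppose that all $Z_r(i)$ take values in fixed finite sets. The expectations in (a) and (c) are then polynomials in the point probabilities of the $Z_r$. For each $r$, the laws with equal one-dimensional marginals form a polytope defined by linear constraints with integer coefficients. Its rational points are dense. We may thus assume that all point probabilities are multiples of $1/K$ for some $K$.

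Realize $Z_r$ as a function of a uniform $\omega_r\in[K]$. Each value is taken equally often by all coordinates of $Z_r$. Hence $Z_r(i)=\chi_r(\pi_{ir}(\omega_r))$ for permutations $\pi_{ir}$ and a nondecreasing map $\chi_r$ that does not depend on $i$. Write $\chi(x)=(\chi_r(x_r))_r$. Replace $g$ by $g\circ\chi$, the threshold $t$ by $t+\sqrt\delta$, and $f_i$ by the strictly increasing function

$$x\mapsto f_i(\chi(x))-\delta i+\delta^2\sum_rx_r .$$

For small $\delta>0$ this changes neither the ranking nor the event in (a). So Step 1 applies.

*Step 3: the general case.* Let $H_r$ be the distribution function of $Z_r(1)$. Let $E_1,\dots,E_N$ be independent uniform variables on $(0,1)$, independent of the data. The variables

$$H_r(Z_r(i)-)+E_r\big(H_r(Z_r(i))-H_r(Z_r(i)-)\big)$$

are uniform, and $H_r^{-1}$ maps them back to $Z_r(i)$ almost surely. After composing $f_i$ and $g$ with the quantile functions, we may assume that each $X_i$ is uniform on $(0,1)^N$.

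Assume first that

$$\Pr\{S_i-S_j\in\{0,t\}\}=0\qquad(i\ne j).\tag{3}$$

Let $X_i^{L}$ be the midpoint of the cell containing $X_i$ in the grid of mesh $1/L$. The open cells split into at most $NL^{N-1}$ chains in the direction $(1,\dots,1)$. Along each chain, the oscillations of a bounded increasing function $f$ sum to at most $2\|f\|_\infty$. Hence

$$\mathrm E|f(X_i^L)-f(X_i)|\le2N\|f\|_\infty/L .$$

The scores and the values of $g$ therefore converge in probability as $L\to\infty$. By (3), so do the bounded integrands in (a) and (c); note that the integrand in (a) vanishes when $I=J$. Step 2 applies to the $X_i^L$, and the inequalities pass to the limit.

To remove (3), replace $f_i$ by $f_i-\delta i$ and $t$ by $t+\sqrt\delta$. Then (3) holds for all but countably many $\delta>0$. At every sample point, the ranking and the event in (a) agree with the original ones once $\delta$ is small. Bounded convergence completes the proof. ∎

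### A.2 Comparison of areas

**Lemma 2.** *Suppose that the markers have a common ROC curve, and put $H_i=(F_i+G_i)/2$. Then the laws of $H_i(\xi_1(i))$ and $H_i(\eta_1(i))$ do not depend on $i$. Almost surely, $H_i^{-1}$ recovers the original observations, and the transformation preserves the ranks within each marker.*

*Proof.* For $s\in(0,1)$, let $t=\max\{x:H_i(x)\le s\}$. Then $H_i(t)=s$, and the two transformed distribution functions take the values $F_i(t)$ and $G_i(t)$ at $s$. The ROC curve is totally ordered coordinatewise, so it has only one point with coordinate sum $2-2s$. It therefore determines these two values.

The identity $H_i^{-1}(H_i(x))=x$ holds almost everywhere for the law with distribution function $H_i$. It thus holds almost everywhere for $F_i$ and for $G_i$. This gives the remaining claims. ∎

**Proof of Corollary 1.** We use Strassen's theorem in the following form [10, Theorem 1]. If $\mathrm Eg(Y)\ge\mathrm Eg(Y')$ for all bounded increasing Borel functions $g$ on $\mathbb R^N$, then $Y$ and $Y'$ can be coupled so that $Y\ge Y'$ coordinatewise.

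For (a), let $X_i$ have the coordinates $-F_i(\xi_r(i))$ and $G_i(\eta_s(i))$. The scores are almost surely increasing functions of these. Apply Theorem 1(b) with $t$ below all scores, and then Strassen's theorem.

For (b), argue in the same way with the coordinates $-H_i(\xi_r(i))$ and $H_i(\eta_s(i))$ from Lemma 2. Each indicator $\mathbf 1\{\xi_{(r)}<\eta_{(s)}\}$ is increasing in these coordinates. These indicators mark the cells of the region under the empirical ROC curve. ∎

**Proof of Theorem 2.** By Lemma 2 we may assume that $F_i$ and $G_i$ do not depend on $i$. Put

$$X_i=(-\xi_1(i),\dots,-\xi_\alpha(i),\eta_1(i),\dots,\eta_\beta(i)).$$

Each summand in (1) is an increasing function of $X_i$. The index set for $(p',q')$ contains that for $(p,q)$. Hence $T(i)=f(X_i)$ and $T'(i)-T(i)=g(X_i)$ for bounded increasing functions $f$ and $g$, and $\mathrm Eg(X_1)=0$. We apply Theorem 1 with every $f_i$ equal to $f$.

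Let $R$ and $R'$ be the two sides of (a), and put $Y=g(X_I)-g(X_J)$. Then $R=S_I-S_J$ and $R'\ge T'(I)-T'(J)=R+Y$. Consequently

$$(R'-t)_+\ge(R-t)_++Y\,\mathbf 1\{R>t\}.$$

The last term has nonnegative expectation by Theorem 1(a), which proves (a). Part (b) follows in the same way from Theorem 1(b), with $R=S_I$ and $Y=g(X_I)$. For (c), the sum of the $k$ largest coordinates of $T'$ is at least $\sum_{i\in\mathcal T}(T(i)+g(X_i))$, and Theorem 1(c) applies.

For (d), take $\mathcal I$ and $\mathcal J$ to be singletons, so that $R=\langle c,T\rangle$ and $Y=\langle c,T'-T\rangle$. Integrate the inequality $\mathrm E[Y\mathbf 1\{R>t\}]\ge0$ over $t\in[-2,2]$. Since $|R|\le2$ and $\mathrm EY=0$, this gives $\operatorname{cov}(R,Y)\ge0$, as required. ∎

### A.3 The converse results

Let $\mathcal V$ be the class of bounded random vectors in $\mathbb R^\kappa$ whose coordinates have a common bounded density. This class is closed under finite mixtures. For $V\in\mathcal V$ and a contrast $c$, define

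$$Q_V(c)=\mathrm E\langle c,V_+\rangle^2,\qquad Q'_V(c)=\mathrm E\langle c,V\rangle^2 .$$

**Lemma 3.** *For every $V\in\mathcal V$ there are a member of $\mathcal M(F,G)$ and a constant $\gamma>0$ such that $c^\top\Sigma_{p,q}c=\gamma Q_V(c)$ and $c^\top\Sigma_{1,0}c=\gamma Q_V'(c)$ for all contrasts $c$.*

*Proof.* Write $a,b,\tau$ for the common values of $a_i,b_i,\tau_i$. Let all coordinates of $\eta_1$ be equal. Then the second term of (2) vanishes for every contrast.

Choose a compact neighbourhood of $a$, lying to the left of $b$, on which $F'$ and $G'$ are continuous and positive. For small $\varepsilon>0$, the variables $\xi^*(i)=G^{-1}(G(a)+\varepsilon V(i))$ take values in this neighbourhood. They have a common law $\nu$ with a bounded density. Hence $\mathrm dF-\delta\nu$ is a nonnegative measure for some $\delta\in(0,1)$.

With probability $\delta$, let $\xi_1=\xi^*$. Otherwise let all coordinates of $\xi_1$ equal a single draw from $(\mathrm dF-\delta\nu)/(1-\delta)$. Every marginal of $\xi_1$ is then $F$, so the first sum in (2) has mean zero. Since $G(\tau(\xi^*(i)))=G(a)+\varepsilon V(i)_+$, the claim holds with $\gamma=\delta\varepsilon^2/\lambda$. ∎

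**Lemma 4.** *Let $(Y,Y')$ be either standard normal in the plane or uniform on the open unit disc. For $x\in\mathbb R^\kappa$, put*

$$V^{\varepsilon,x}(i)=Y\cos(\varepsilon x_i)+Y'\sin(\varepsilon x_i).$$

*Each coordinate is distributed as $Y$, and the following hold as $\varepsilon\downarrow0$.*

*(i) For every contrast $c$, $\ \varepsilon^{-2}\mathrm E\langle c,V^{\varepsilon,x}\rangle^2\to\mathrm E(Y'^2)\,\langle c,x\rangle^2$.*

*(ii) Let $d$ be a contrast that is not pairwise. There is an $x$ such that*

$$\Delta_\varepsilon(\psi)=\mathrm E\Big(\sum_id_i\,\psi(V^{\varepsilon,x}(i))\Big)^2$$

*has two properties. If $\psi$ has bounded first and second derivatives, then $\Delta_\varepsilon(\psi)=O(\varepsilon^4)$. If $\psi$ is Lipschitz and has unequal one-sided derivatives at an interior point $y_0$ of the support of $Y$, then $\liminf\varepsilon^{-3}\Delta_\varepsilon(\psi)>0$.*

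*Proof.* The statement about the marginals follows from rotation invariance. With $\rho=(Y^2+Y'^2)^{1/2}$ we have

$$V^{\varepsilon,x}(i)=Y+\varepsilon x_iY'+O(\varepsilon^2\rho),$$

which gives (i).

In (ii), the hyperplane $d^\perp$ differs from each hyperplane $\{x_i=x_j\}$. We can therefore choose $x\in d^\perp$ with distinct coordinates. If $\psi$ has bounded first and second derivatives, then

$$\psi(V^{\varepsilon,x}(i))=\psi(Y)+\varepsilon x_iY'\psi'(Y)+O\big(\varepsilon^2(\rho+\rho^2)\big).$$

The first two terms cancel in the sum weighted by $d$. This gives $\Delta_\varepsilon(\psi)=O(\varepsilon^4)$.

Now suppose that the right and left derivatives of $\psi$ at $y_0$ differ by $\sigma\ne0$. Substitute $Y=y_0+\varepsilon s$ and $Y'=z$. Since $\sum_id_i=0$ and $\sum_id_ix_i=0$, we have for fixed $(s,z)$

$$\varepsilon^{-1}\sum_id_i\,\psi(V^{\varepsilon,x}(i))\to\sigma\sum_id_i(s+x_iz)_+ .$$

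The density $\varphi$ of $(Y,Y')$ is lower semicontinuous, so Fatou's lemma gives

$$\liminf\varepsilon^{-3}\Delta_\varepsilon(\psi)\ge\sigma^2\iint\Big(\sum_id_i(s+x_iz)_+\Big)^2\varphi(y_0,z)\,\mathrm ds\,\mathrm dz .$$

For $z\ne0$ the kinks at $s=-x_iz$ are distinct, so the inner sum is not identically zero in $s$. Also $\varphi(y_0,z)>0$ for $z$ near zero. The integral is therefore positive. ∎

**Proof of Theorem 3.** (a) Both sums in (2) have mean zero. Moreover

$$|G(\tau(x))-G(\tau(y))|\le|G(x)-G(y)|,$$

and the same holds for $F$. This proves the inequality. For equality, apply Lemma 3 to a vector of independent uniform variables on $(0,1)$.

(b) Take $x$ from Lemma 4(ii), with $(Y,Y')$ uniform on the disc. Then $V=V^{\varepsilon,x}$ belongs to $\mathcal V$. The choices $\psi(y)=y$ and $\psi(y)=y_+$ show that $Q'_V(d)=O(\varepsilon^4)$, while $Q_V(d)$ is at least a positive multiple of $\varepsilon^3$. Hence, for small $\varepsilon$,

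$$Q_V(d)>L\,Q'_V(d).\tag{4}$$

Lemma 3 turns this into the required member of $\mathcal M(F,G)$.

If $F$ and $G$ are normal, use the normal version of $V^{\varepsilon,x}$. Let $\xi_1$ and $\eta_1$ be independent copies of it, shifted and rescaled to have marginals $F$ and $G$. Each variance in (2) is then of the form $\Delta_\varepsilon(\psi)$. Without clipping, $\psi$ has bounded first and second derivatives. With clipping, it is Lipschitz and has a kink at the point corresponding to $a$. Lemma 4(ii) gives the strict inequality for small $\varepsilon$.

The correlations $\cos(\varepsilon(x_i-x_j))$ are positive for small $\varepsilon$. Both sides of the strict inequality are continuous in the correlation matrix. It therefore survives when that matrix is replaced by a convex combination with the identity that gives the identity a small positive weight. ∎

**Proof of Theorem 4.** Theorem 2(a) shows that (ii) implies (i). Assume (i). Let $\Pi$ be the convex hull of the columns of $C$ and their negatives, and write

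$$\|x\|_C=\|C^\top x\|_\infty=\max_{c\in\Pi}\langle c,x\rangle .$$

*Step 1: passage to Gaussian vectors.* For a nonnegative quadratic form $Q$ on $\{c:\sum_ic_i=0\}$, let $W_Q$ be a centred normal vector with $\operatorname{var}\langle c,W_Q\rangle=Q(c)$ for all contrasts $c$. Write $Q\preceq Q'$ if

$$\mathrm E(\|W_Q\|_C-s)_+\le\mathrm E(\|W_{Q'}\|_C-s)_+\qquad\text{for all }s\ge0 .$$

This relation is preserved under limits and under multiplication of both forms by the same positive constant.

Apply (i) with $\alpha=\beta=n$ and $h(y)=(\sqrt{2n}\,y-s)_+$, and let $n\to\infty$. The contrasts of the true areas vanish, so the limit theorem of Section 2 applies to $\sqrt{2n}\,C^\top\hat\theta_{p,q}$ and $\sqrt{2n}\,C^\top\hat\theta_{1,0}$. On the left we use Fatou's lemma. On the right the expectations converge, because the Mann–Whitney statistic is unbiased with variance $O(1/n)$. Together with Lemma 3, this gives $Q_V\preceq Q_V'$ for every $V\in\mathcal V$.

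Fix $V\in\mathcal V$, $x\in\mathbb R^\kappa$ and $R>0$. In the disc version of Lemma 4, the vector $(1+V^{\varepsilon,x}(i))_i$ is nonnegative and belongs to $\mathcal V$, so its two quadratic forms coincide. Mix $V$ with this vector, using weights proportional to $1$ and $R^2/(\varepsilon^2\mathrm E(Y'^2))$. Rescaling and letting $\varepsilon\to0$, we obtain from Lemma 4(i)

$$R^2\langle\cdot,x\rangle^2+Q_V\ \preceq\ R^2\langle\cdot,x\rangle^2+Q_V' .\tag{5}$$

*Step 2: every vertex of $\Pi$ is pairwise.* Suppose that a vertex $d$ is not pairwise. By (4) with $L=1$, there is $V\in\mathcal V$ with $Q_V(d)>Q'_V(d)$. Choose $x$ so that $d$ is the unique maximizer of $\langle\cdot,x\rangle$ on $\Pi$. Then $|\langle c,x\rangle|<\langle d,x\rangle$ for all vertices $c\ne\pm d$.

For large $R$, both forms in (5) attain their maximum over the vertices at $\pm d$. Call these maxima $\sigma^2$ and $\sigma'^2$, so that $\sigma>\sigma'$. If $\Pi$ has $m$ vertices and $\zeta$ is standard normal, then (5) implies

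$$\mathrm E(\sigma|\zeta|-s)_+\le m\,\mathrm E(\sigma'|\zeta|-s)_+\qquad(s\ge0).$$

This is false for large $s$.

If $\Pi$ is a segment, (ii) follows with $|\mathcal I|=2$. We assume from now on that $\dim\Pi\ge2$.

*Step 3: every edge of $\Pi$ has a pairwise direction.* Let $[c,c']$ be an edge, and choose $x$ so that this edge is the set of maximizers of $\langle\cdot,x\rangle$ on $\Pi$. Let $\zeta$ be standard normal and independent of $W_Q$. By symmetry of $W_Q$, the seminorm of the Gaussian vector belonging to $R^2\langle\cdot,x\rangle^2+Q$ is distributed as $\|R|\zeta|x+W_Q\|_C$. As $R\to\infty$, almost surely

$$\big\|R|\zeta|x+W_Q\big\|_C-R|\zeta|\,\|x\|_C\to\max\{\langle c,W_Q\rangle,\langle c',W_Q\rangle\}.$$

The left side is bounded in modulus by $\|W_Q\|_C$. The limit has expectation $(Q(c-c')/(2\pi))^{1/2}$. So (5) with $s=0$ gives $Q_V(c-c')\le Q_V'(c-c')$ for every $V\in\mathcal V$. By (4), the contrast $c-c'$ is pairwise.

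*Step 4: identification of $\Pi$.* Let $\gamma(e_i-e_j)$ and $\gamma'(e_k-e_l)$ be adjacent vertices, with $\gamma,\gamma'>0$. They are not negatives of each other, because $0$ lies in the relative interior of $\Pi$. Hence $\{i,j\}\ne\{k,l\}$. Their difference has only two nonzero entries, which forces

$$\gamma=\gamma',\qquad\text{and}\qquad i=k\ \text{ or }\ j=l.\tag{6}$$

The graph of a polytope is connected, so all vertices share the same $\gamma$.

Let $\mathcal I$ be the set of indices that occur in some vertex. Suppose that $i,l\in\mathcal I$ are distinct and that $\gamma(e_i-e_l)$ is not a vertex. The functional $c\mapsto c_i-c_l$ then has maximum $\gamma$ on $\Pi$. The maximizing vertices are of two kinds: $\gamma(e_i-e_j)$ with $j\ne l$, and $\gamma(e_k-e_l)$ with $k\ne i$. Both kinds occur, because $\Pi=-\Pi$. The graph of the maximizing face is connected, so some edge joins the two kinds. This contradicts (6).

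Thus the vertices of $\Pi$ are exactly the vectors $\gamma(e_i-e_l)$ with distinct $i,l\in\mathcal I$, which is (ii). ∎

Steps 1 and 3 can be carried out with $s=0$ alone. Hence the conclusion of Step 3 already follows if (i) is assumed only for expectations. For two-sided many-to-one comparisons with $\kappa\ge3$, the polytope $\Pi$ is the cross-polytope with vertices $\pm(e_i-e_1)$, $i\ge2$. It has an edge from $e_1-e_3$ to $e_2-e_1$, and the direction $e_2+e_3-2e_1$ of this edge is not pairwise. This proves the assertion about expected maxima in Section 5.2.
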